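\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eqd}{\overset{(d)}{=}}
\newenvironment{myproof}{\begin{proof}}{\qed\end{proof}}

\title{Which Step Distributions Let the $(1,\lambda)$-ES Solve Linearly Constrained Linear Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chotard and Hole\v{n}a gave sufficient conditions on the distribution of the random steps for a constant step-size $(1,\lambda)$-ES with resampling to diverge at a constant rate on a linear function with a linear constraint. We prove that the rate exists without their continuity, positivity, drift and exponential moment assumptions, and we give necessary and sufficient conditions for ergodicity and geometric ergodicity. We then study the sign of the rate. Within a class of analytic densities with finite mean, a distribution solves every such problem for every $\lambda$ if and only if all its one-dimensional projections are equal in distribution up to scale. With finite variance, this means that it is isotropic up to a linear map. Sufficiency needs no smoothness and extends to independent Cauchy coordinates and to isotropic distributions with arbitrary tails. With independent logistic coordinates, on the other hand, for every $\lambda\ge2$ there is a problem on which the algorithm diverges in the wrong direction.
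\end{abstract}

\section{Introduction}

Evolution Strategies (ES) optimize a black-box function by adding random steps to a parent point and comparing the resulting candidates. The steps are usually normal, but other choices are in use, most often with independent coordinates. Fast Evolution Strategies \cite{yao} use Cauchy coordinates, and recent benchmarks \cite{denobel} find almost no difference between normal, logistic, Laplace and uniform coordinates. This raises the question of which properties of the step distribution an ES really needs.

A basic test is a linear function with a linear constraint, which describes the situation near a smooth boundary when the step-size is small. Arnold \cite{arnold} studied the $(1,\lambda)$-ES with resampling on this problem, assuming that the distance to the constraint becomes stationary. Chotard, Auger and Hansen \cite{cah14,cah15} proved this for normal steps, and showed that with a constant step-size the objective value grows at a positive rate. Chotard and Hole\v{n}a \cite[Propositions 2 and 3]{ch} proved the existence of a rate for steps with a continuous, strictly positive density, under a drift condition and an exponential moment condition. They showed that this rate is positive when the distribution has a covariance matrix and becomes isotropic once normalized by it, and they proposed invariance under permutations of the coordinates as a weak form of isotropy. To our knowledge these are still the most general results on the problem. They give sufficient conditions only, and they exclude Cauchy steps.

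Our aim is to replace these sufficient conditions by exact ones. Following Eaton \cite{eaton}, we consider the distributions whose one-dimensional projections are all equal up to a positive scale factor, and we call them \emph{pseudo-isotropic}. We prove the following.
\begin{enumerate}
\item The rate exists almost surely as soon as the best of $\lambda$ unconstrained steps has an integrable expected loss, whether or not the distance to the constraint is ergodic (Proposition~\ref{pr:lln}).
\item For integrable steps, the drift condition of \cite{ch} is necessary and sufficient for ergodicity. Geometric ergodicity holds exactly when, in addition, the steps away from the constraint have an exponential moment (Proposition~\ref{pr:erg}).
\item For pseudo-isotropic steps the rate in item 1 is positive on every problem. Isotropic steps succeed with no condition on their tails (Proposition~\ref{pr:suff}).
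\item Conversely, in a class of analytic densities, \emph{every} distribution that is not pseudo-isotropic has a negative rate on some problem for each large $\lambda$ (Proposition~\ref{pr:nec}). This is our main result. For independent logistic coordinates the same holds for each $\lambda\ge2$ (Proposition~\ref{pr:logistic}).
\end{enumerate}
The failures come from a current along the constraint. When the objective is parallel to the constraint normal, the parent may still slide along the boundary, and a slight tilt of the objective turns this motion into a steady loss. A drift along a wall is also known for reflected diffusions with anisotropic noise \cite{goldfarb}. Here it occurs even for symmetric steps whose covariance is a multiple of the identity.

Section~\ref{sec:setting} defines the problem and the algorithm, and Section~\ref{sec:steps} describes the selected step. Section~\ref{sec:div} studies the Markov chain and the existence of the rate, and Section~\ref{sec:sign} its sign. Section~\ref{sec:appl} applies the results to steps with independent coordinates.

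\subsection*{Notations}
Linear forms on $\R^n$ are identified with their gradients, and $[x]_i$ is the $i$th coordinate of $x$. We write $a^\pm=\max(\pm a,0)$, $\E[Y;A]=\E[Y\ind_A]$, and $\eqd$ for equality in distribution. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Problem setting and algorithm definition}\label{sec:setting}

Let $n\ge2$ and $\lambda\ge2$. A \emph{problem} is a pair $(f,g)$ of linearly independent linear forms on $\R^n$, and reads
\begin{equation}\label{eq:pb}
\text{maximize } f(x)\quad\text{subject to } g(x)\le0 .
\end{equation}
On its feasible set $f$ is unbounded above. In \cite{ch} the coordinates are adapted to $f$ and $g$. We keep the coordinates and the step distribution $H$ fixed, and let the problem vary.

The step-size $\sigma>0$ is constant, the initial point $X_0$ is feasible, and $(M_t^{i,j})$, for $1\le i\le\lambda$ and $j,t\ge0$, are i.i.d.\ with distribution $H$. The $i$th feasible step $M_t^i$ is the first $M_t^{i,j}$ for which $X_t+\sigma M_t^{i,j}$ is feasible. The selected step $M_t^\star$ is the feasible step with the largest value of $f$, and $X_{t+1}=X_t+\sigma M_t^\star$. The normalized distance to the constraint $\delta_t=-g(X_t)/\sigma$ is a Markov chain on $\R_+$, with kernel denoted $P$, and
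\[
\delta_{t+1}=\delta_t-g(M_t^\star).
\]
We say that $H$ \emph{solves} the problem if $f(X_t)/t$ converges almost surely to a limit in $(0,+\infty]$, for every $X_0$.

Let $M\sim H$. We assume throughout that
\begin{equation}\tag{A}\label{A}
\text{for every } u\neq0,\ u(M)\text{ has a density and }\Pr(u(M)>0)>0 .
\end{equation}
This holds for every density that is symmetric or positive near the origin, and for every isotropic distribution without an atom at the origin. Sections~\ref{sec:steps} and~\ref{sec:div} apply to any nonzero $f$ and $g$, including $f=g$.

We put $F=f(M)$ and $G=g(M)$, we let $\Phi$ be the distribution function of $G$, and we set $L_\delta=\{g\le\delta\}$. Finally, $M^1,\dots,M^\lambda$ are independent copies of $M$, and $S$ is the one with the largest value of $f$. Thus $S$ is the step selected in the absence of a constraint.

\section{Distribution of the selected step}\label{sec:steps}

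For $\delta\in[0,\infty]$, let $H_\delta^\star$ be the distribution of $S$ conditioned on the event $A_\delta=\{\max_i g(M^i)\le\delta\}$. This is the distribution of $M_t^\star$ given $\delta_t=\delta$. As in \cite[Lemma 1]{ch},
\begin{equation}\label{eq:sel}
H_\delta^\star(dx)=\ind_{L_\delta}(x)\Psi_\delta(f(x))H(dx),\qquad
\Psi_\delta(y)=\frac{\lambda\Pr(F<y,\,G\le\delta)^{\lambda-1}}{\Phi(\delta)^\lambda}.
\end{equation}

\begin{lemma}\label{lm:sel}
\begin{enumerate}
\item[(a)] $H_\delta^\star$ is equivalent to $H$ restricted to $L_\delta$, and $H_\delta^\star(B)\ge H(B\cap L_\delta)^\lambda$ for every Borel set $B$.
\item[(b)] For $0\le b\le\delta$, we have $\Phi(b)^\lambda H_b^\star\le H_\delta^\star\le\Phi(\delta)^{-\lambda}H_\infty^\star$.
\item[(c)] The map $\delta\mapsto H_\delta^\star$ is continuous in total variation on $[0,\infty]$.
\item[(d)] For every measurable $\chi\ge0$, almost surely
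\[
\limsup_{t\to\infty}\frac1t\sum_{k<t}\chi(M_k^\star)\le\Phi(0)^{-\lambda}\,\E\chi(S).
\]
\end{enumerate}
\end{lemma}

\begin{myproof}
Since $F$ has no atoms, $\Psi_\delta(F)>0$ almost surely on $\{G\le\delta\}$, which gives the equivalence. The lower bound in (a) comes from the event that all $M^i$ lie in $B\cap L_\delta$. Items (b) and (c) hold because the events $A_\delta$ increase and $\Pr(A_\delta)=\Phi(\delta)^\lambda$ is continuous.

For (d), generate $M_t^\star$ by drawing whole blocks of $\lambda$ steps until one is entirely feasible, and taking its best element. This does not change the law of the process. The accepted block comes no later than the first block contained in $L_0$. Hence $\chi(M_t^\star)$ is at most the sum of $\chi$ over the best elements of all blocks up to that one. These sums are i.i.d.\ in $t$, and by Wald's identity their mean is $\Phi(0)^{-\lambda}\E\chi(S)$.
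\end{myproof}

The balance $\E_\pi g(M_0^\star)=0$ under a stationary distribution $\pi$ is used in \cite{cah14,ch}. We need the following standard version of it, which does not require $\pi$ to have a mean.

\begin{lemma}\label{lm:cob}
Let $\delta_0\eqd\delta_1$, let $V:\R_+\to\R$ be measurable, and put $D=V(\delta_1)-V(\delta_0)$. If $D^+$ or $D^-$ is integrable, then $D$ is integrable and $\E D=0$.
\end{lemma}

\begin{myproof}
Clip $V$ to $[-N,N]$. The resulting difference $D_N$ has mean zero, and $D_N^\pm\uparrow D^\pm$. Hence $\E D^+=\E D^-$.
\end{myproof}

\section{Divergence of the $(1,\lambda)$-ES with constant step-size}\label{sec:div}

As in \cite{cah14,ch}, we rely on the theory of Meyn and Tweedie \cite{mt}. For an irreducible aperiodic chain on $\R_+$ whose compact sets are small, we use the following facts, in which $V$ is locally bounded and $K<\infty$.
\begin{itemize}
\item The chain is Harris recurrent if $\Pr_x(\delta_t\to\infty)=0$ for all $x$ (Theorems 6.0.1 and 9.0.2).
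\item It is positive Harris if $PV-V\le-c+C\ind_{[0,K]}$ for some $V\ge0$ (Theorem 11.3.4). It is geometrically ergodic if $PV-V\le-cV+C\ind_{[0,K]}$ for some $V\ge1$ (Theorem 15.0.1).
\item If it is geometrically ergodic, then the hitting time of a set of positive stationary measure has an exponential moment from some starting point (Theorems 15.0.1 and 15.2.6).
\end{itemize}
We also use the law of large numbers for positive Harris chains, which holds from every starting point (Theorem 17.0.1).

\begin{proposition}\label{pr:dich}
The chain $(\delta_t)$ is irreducible and aperiodic, and compact sets are small. Exactly one of the following holds.
\begin{enumerate}
\item[(P)] The chain is positive Harris. Its invariant probability $\pi$ has a density and unbounded support.
\item[(N)] There is no invariant probability, and the fraction of time spent in any compact set tends to $0$ almost surely.
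\end{enumerate}
\end{proposition}

\begin{myproof}
Choose $b$ with $\Pr(0<G\le b)>0$. By Lemma~\ref{lm:sel}(a,b) there are nonzero, bounded, integrable functions $q_-,q_+\ge0$, vanishing outside $(-\infty,0)$ and $(0,b]$ respectively, such that the density of $g(M_t^\star)$ is at least $q_-$ for all $\delta_t$, and at least $q_+$ for $\delta_t\ge b$. The functions $q_-^{*2}$ and $q_+^{*2}$ are continuous. They are therefore positive on intervals of some radius $\eps$, centred at points $-a<0$ and $a'>0$.

Take $2i$ steps of the first kind and then $2j$ steps of the second kind. If the endpoint is at least $b$, all steps of the second kind start above $b$. So with $N=i+j$,
\[
P^{2N}(x,dy)\ge(q_-^{*2i}*q_+^{*2j})(x-y)\,dy\qquad(y\ge b).
\]
This convolution is continuous, and positive within distance less than $N\eps$ of $ja'-ia$. For each $N$ we can choose $i$ so that $|ja'-ia|\le a+a'$. Hence, for every $K>b$ and all large $N$, we have $P^{2N}(x,dy)\ge c_{N,K}\,dy$ for $x\in[0,K]$ and $y\in[b,K]$. Adding one initial step of the first kind gives the same for $P^{2N+1}$. This proves the first assertion, with Lebesgue measure on $[b,\infty)$ as irreducibility measure.

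Suppose that an invariant probability $\pi$ exists. It has a density because each $P(x,\cdot)$ has one. Its support is unbounded because the chain moves up by a fixed amount with probability bounded below. By stationarity, $u(x)=\Pr_x(\delta_t\to\infty)$ vanishes $\pi$-a.e., hence Lebesgue-a.e.\ on $[b,\infty)$. For any $x$ and $t\ge1$, the variable $\delta_t$ has a density, so $\E_x[u(\delta_t);\delta_t\ge b]=0$. A path tending to infinity has $\delta_t\ge b$ for some $t\ge1$. Thus $u\equiv0$ and (P) holds.

Otherwise we use the Krylov--Bogolyubov argument. By the martingale law of large numbers and separability, almost surely $t^{-1}\sum_{k<t}(\chi-P\chi)(\delta_k)\to0$ for all continuous $\chi$ with compact support. By Lemma~\ref{lm:sel}(c), $P\chi$ is continuous. So every vague limit point $\nu$ of the empirical measures satisfies $\nu(P\chi)\le\nu(\chi)$ when $\chi\ge0$. Then $\nu P\le\nu$, and both have the same finite mass. Hence $\nu$ is invariant, and must be zero.
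\end{myproof}

In either case a law of large numbers holds. Put $\bar H=\int H_\delta^\star\,\pi(d\delta)$ in case (P), and $\bar H=H_\infty^\star$ in case (N).

\begin{proposition}\label{pr:lln}
Let a $(1,\lambda)$-ES with resampling optimize \eqref{eq:pb}, and assume
\begin{equation}\tag{I}\label{I}
\E f(S)^-=\int_0^\infty\Pr(F<-y)^\lambda\,dy<\infty .
\end{equation}
Then, for every $X_0$, almost surely
\[
\frac{f(X_t)}{t}\longrightarrow\sigma\,v(f,g),\qquad\text{where }v(f,g)=\int f\,d\bar H\in(-\infty,+\infty].
\]
\end{proposition}

\begin{myproof}
By Lemma~\ref{lm:sel}(b), $f^-$ is $\bar H$-integrable. In case (P), the pair $(\delta_t,M_t^\star)$ is also a positive Harris chain, since its next state depends on the present one only through $\delta_{t+1}$. We apply the law of large numbers to $f^-$ and $f^+$, truncating $f^+$ if its integral is infinite.

In case (N), let $\chi$ be bounded and measurable. By the martingale law of large numbers, the time averages of $\chi(M_k^\star)$ and of $\int\chi\,dH^\star_{\delta_k}$ differ by $o(1)$. By (N) and Lemma~\ref{lm:sel}(c), the latter tend to $\E\chi(S)$. We apply this to $\min(f^\pm,K)$ and let $K\to\infty$. If $\E f(S)^\pm<\infty$, Lemma~\ref{lm:sel}(d) controls the remainder $(f^\pm-K)^+$. If $\E f(S)^+=\infty$, the truncations alone give the limit $+\infty$.
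\end{myproof}

We next decide between (P) and (N). When $\E|G|<\infty$, the mean step $\gamma(\delta)=\int g\,dH_\delta^\star$ is bounded and tends to $\gamma=\E g(S)$ as $\delta\to\infty$. The drift condition of \cite{ch} is $\gamma>0$. The two sufficiency arguments below are the drift arguments of \cite{cah14,ch}.

\begin{proposition}\label{pr:erg}
Assume $\E|G|<\infty$. Then $(\delta_t)$ is positive Harris if and only if $\gamma>0$. It is geometrically ergodic if and only if $\gamma>0$ and $\E e^{-\alpha G}<\infty$ for some $\alpha>0$.
\end{proposition}

\begin{myproof}
If $\gamma>0$, the function $V(\delta)=\delta$ satisfies the first drift condition. Suppose now that $\gamma\le0$ and that $\pi$ exists. We have
\[
\Phi(\delta)^\lambda\gamma(\delta)=\gamma-\E[g(S);A_\delta^c]\le\sum_{i\ne j}\E[g(M^i)^-;\,g(M^j)>\delta],
\]
so $\gamma(\delta)\le C(1-\Phi(\delta))$. Choose $a>0$ with $\Pr(G<-2a)>0$. For $K\ge a$ and $V(\delta)=(\delta-K)^+$,
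\[
V(\delta_1)-V(\delta_0)\ge-g(M_0^\star)\ind_{\{\delta_0>K\}}+a\ind_{\{K-a<\delta_0\le K,\ g(M_0^\star)<-2a\}} .
\]
Write $\bar\pi(K)=\pi((K,\infty))$. Taking stationary expectations, Lemmas~\ref{lm:sel}(a) and~\ref{lm:cob} give
\[
\bar\pi(K-a)\le\bigl(1+C(1-\Phi(K))\bigr)\bar\pi(K).
\]
Since $\sum_k(1-\Phi(ka))<\infty$, iteration gives $1=\bar\pi(0)\le C\bar\pi(ka)$ for all $k$. This is impossible.

If $\gamma>0$ and $G^-$ has an exponential moment, then $\E e^{-\alpha g(S)}<1$ for small $\alpha>0$. For $V(\delta)=e^{\alpha\delta}$, Lemma~\ref{lm:sel}(b) gives $PV(\delta)\le\Phi(\delta)^{-\lambda}\E e^{-\alpha g(S)}\,V(\delta)$, and the second drift condition follows.

Conversely, suppose that the chain is geometrically ergodic. Then the hitting time $T$ of some interval $[0,K]$ has an exponential moment from some point $x$. Let $D=\sup_\delta\int|g|\,dH_\delta^\star$. By Markov's inequality, from any state the next $t$ increments of the chain have total absolute size at most $2Dt$ with probability at least $1/2$. Considering a large first step, we get $\Pr_x(T>t)\ge\frac12\Pr(G<-K-2Dt)^\lambda$. So $G^-$ has an exponential tail.
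\end{myproof}

\section{Direction of the divergence}\label{sec:sign}

The distribution $H$ is \emph{pseudo-isotropic} if for all nonzero $u,u'$ there is $c>0$ with $u(M)\eqd c\,u'(M)$. Taking $u'=-u$ forces $c=1$, so such a distribution is symmetric. We call $H$ \emph{elliptical} if it is the image of an isotropic distribution under an invertible linear map. Elliptical distributions are pseudo-isotropic. The converse holds when $H$ has a covariance matrix $\Sigma$: all projections of $\Sigma^{-1/2}M$ on unit vectors then have the same law, and the Cram\'er--Wold theorem applies.

\subsection{Pseudo-isotropy is sufficient}

The link between projections of the same type and linear regression is classical for integrable vectors \cite{kanter,hardin}. We need it under a one-sided integrability condition.

\begin{lemma}\label{lm:reg}
Let $H$ be pseudo-isotropic, and assume $\E[F^+;G\le K]<\infty$ for all $K$. Then $\E[F\mid G]=\beta G$ for some $\beta\in\R$.
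\end{lemma}

\begin{myproof}
By symmetry, $\E[F^-;G\ge-K]<\infty$ as well. Write $G+\eps F\eqd s(\eps)G$ with $s(\eps)>0$. Since $G$ has a density, $s(\eps)\to1$ as $\eps\to0$. Let $\chi$ be continuous with support in $[-K,K]$, and let $\Xi$ be a primitive of $\chi$. For $\eps>0$,
\[
|\Xi(G+\eps F)-\Xi(G)|\le\eps\|\chi\|_\infty\bigl(F^+\ind_{\{G\le K\}}+F^-\ind_{\{G\ge-K\}}\bigr).
\]
By dominated convergence, as $\eps\downarrow0$,
\[
\E[F\chi(G)]=\lim\frac{\E\Xi(s(\eps)G)-\E\Xi(G)}{\eps}=\lim\frac{s(\eps)-1}{\eps}\bigl(\E[G\chi(G)]+o(1)\bigr).
\]
One choice of $\chi$ with $\E[G\chi(G)]\ne0$ shows that $(s(\eps)-1)/\eps$ has a finite limit $\beta$. Then $\E[(F-\beta G)\chi(G)]=0$ for all $\chi$.
\end{myproof}

\begin{proposition}\label{pr:suff}
Let a $(1,\lambda)$-ES with resampling optimize \eqref{eq:pb}.
\begin{enumerate}
\item[(a)] If $H$ is pseudo-isotropic and \eqref{I} holds, then $v(f,g)>0$.
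\item[(b)] If $H$ is elliptical and $\E\|M\|=\infty$, then $f(X_t)/t\to+\infty$ almost surely.
\end{enumerate}
In particular, every elliptical distribution without an atom at the origin solves every problem for every $\lambda\ge2$.
\end{proposition}

\begin{myproof}
(a) In case (N), put $p(y)=\Pr(F>y)$, which is at most $1/2$ for $y\ge0$. By symmetry,
\[
v(f,g)=\int_0^\infty\bigl(1-(1-p(y))^\lambda-p(y)^\lambda\bigr)dy>0 .
\]

In case (P) we may assume $v(f,g)<\infty$. Then $\int f^+dH_\delta^\star<\infty$ for $\pi$-a.e.\ $\delta$, hence for arbitrarily large $\delta$. Since $\Psi_\delta(y)$ is bounded below by a positive constant for large $y$, Lemma~\ref{lm:reg} applies.

By \eqref{eq:sel}, given $\delta_0=\delta$ and $g(M_0^\star)=x$, the law of $f(M_0^\star)$ is that of $F$ given $G=x$, reweighted by the bounded nondecreasing function $\Psi_\delta$. By Chebyshev's covariance inequality its mean is at least $\beta x$, with equality only if $\Psi_\delta(F)$ is conditionally constant. On $\{G\le\delta\}$ the variable $F$ is almost surely a function of $\Psi_\delta(F)$, by the quantile transform. So equality forces $F=\beta x$ given $G=x$. This happens only for a null set of $x$, because $f-\beta g\neq0$ and \eqref{A} gives $\Pr(F=\beta G)=0$. Therefore, under stationarity,
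\[
\E[f(M_0^\star)\mid\delta_0,\,g(M_0^\star)]>\beta g(M_0^\star)\quad\text{almost surely.}
\]
The left side is integrable, so the right side has an integrable positive part. By Lemma~\ref{lm:cob} it has mean zero. Hence $v(f,g)>0$.

(b) We use Erickson's test \cite{erickson}. For i.i.d.\ variables $\xi_t$ with $\E\xi_0^+=\infty$, put $\mu(x)=\int_0^x\Pr(\xi_0>y)\,dy$. If $\E[\xi_0^-/\mu(\xi_0^-);\xi_0<0]<\infty$, then $t^{-1}\sum_{k<t}\xi_k\to+\infty$ almost surely.

After a linear change of variables, $H$ is isotropic and $\|f\|=1$. There are an open cone $\mathcal C$ and $a\in(0,1)$ such that $g(x)<0$ and $f(x)>a\|x\|$ on $\mathcal C$. Let $R_t^i$ be the largest norm among $M_t^{i,0},M_t^{i,1},\dots$, up to and including the first one in $L_0$. Put
\[
\xi_t=a\|M_t^{1,0}\|\ \text{ if }M_t^{1,0}\in\mathcal C,\qquad\xi_t=-\min_iR_t^i\ \text{ otherwise.}
\]
These variables are i.i.d., $f(M_t^\star)\ge\xi_t$, and $\E\xi_0^+=\infty$. Let $T(x)=\Pr(\|M\|\ge x)$. The norm and the direction of $M$ are independent, so $\mu(x)\ge aH(\mathcal C)\,xT(x)$. Each $R_t^i$ involves two samples on average, and $\Pr(T(\|M\|)\le u)\le u$. Hence $\Pr(T(R_t^i)\le u)\le2u$, and
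\[
\Pr\bigl(T(\min\nolimits_iR_t^i)\le u\bigr)\le(2u)^\lambda .
\]
As $\lambda\ge2$, the variable $1/T(\min_iR_t^i)$ is integrable, and the test applies.
\end{myproof}

\subsection{Pseudo-isotropy is necessary}

We now look at objectives close to $g$. Assume $\E\|M\|<\infty$. For $f=g$, the selected step has $\Pr(g(M_t^\star)\le u\mid\delta_t=x)=(\Phi(u)/\Phi(x))^\lambda$ for $u\le x$, so it increases stochastically with $x$. If $\phi$ is the density of $G$, then
\begin{equation}\label{eq:kernel}
P(x,dy)=\frac{\psi(x-y)}{\Phi(x)^\lambda}\,dy\quad(y\ge0),\qquad\psi=\lambda\Phi^{\lambda-1}\phi .
\end{equation}
This chain is positive Harris when $\E\max_ig(M^i)>0$, which holds for all large $\lambda$. Given a linear form $\tau$, we define its \emph{current} in this chain by
\begin{equation}\label{eq:current}
I_\lambda=\E_\pi\,m(\delta_0-\delta_1),\qquad m(x)=\E[\tau(M)\mid G=x].
\end{equation}
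For $f=g$ the weight in \eqref{eq:sel} depends only on $g(x)$, so $I_\lambda=\E_\pi\tau(M_0^\star)$.

\begin{lemma}\label{lm:tilt}
Assume $\E\|M\|<\infty$ and $\E\max_ig(M^i)>0$. For small $|\eps|$, the chain associated with $(g+\eps\tau,g)$ is positive Harris, and
\[
v(g+\eps\tau,g)=\eps I_\lambda+o(\eps).
\]
If $I_\lambda\neq0$, the rate is thus negative for all small $\eps$ of the sign opposite to $I_\lambda$.
\end{lemma}

\begin{myproof}
We index by $\eps$ the objects associated with $f=g+\eps\tau$. Almost surely $S_\eps=S_0$ for small $|\eps|$. By dominated convergence,
\begin{equation}\label{eq:unif}
\begin{split}
\sup_\delta\int&(1+\|x\|)\,|H^\star_{\delta,\eps}-H^\star_{\delta,0}|(dx)\\
&\le2\Phi(0)^{-\lambda}\,\E[1+\max\nolimits_i\|M^i\|;\,S_\eps\ne S_0]\longrightarrow0 .
\end{split}
\end{equation}
So there is $K_0$ such that, for all small $|\eps|$, we have $|\gamma_\eps|\le C$ on $\R_+$ and $\gamma_\eps\ge c$ on $[K_0,\infty)$. In particular $\pi_\eps$ exists.

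To prove tightness, take $K\ge K_0$ and $V(x)=\int_0^x\min(y/K,1)\,dy$. Then
\[
|V(x-u)-V(x)+uV'(x)|\le|u|\min(|u|/K,1).
\]
Lemma~\ref{lm:cob} and $H^\star_{\delta,\eps}\le CH$ yield
\[
c\,\pi_\eps([K,\infty))-\frac{CK_0}{K}\le\int V'\gamma_\eps\,d\pi_\eps\le C\,\E\bigl[|G|\min(|G|/K,1)\bigr].
\]
Thus the family $(\pi_\eps)$ is tight. By \eqref{eq:unif} and the Feller property, its limit points as $\eps\to0$ are invariant for $\eps=0$, so $\pi_\eps\to\pi_0$ weakly. The map $\delta\mapsto\int\tau\,dH^\star_{\delta,0}$ is bounded and continuous. Using \eqref{eq:unif} again, we get $\E_{\pi_\eps}\tau(M_0^\star)\to I_\lambda$. Finally $\E_{\pi_\eps}g(M_0^\star)=0$ by Lemma~\ref{lm:cob}, so $v(g+\eps\tau,g)=\eps\,\E_{\pi_\eps}\tau(M_0^\star)$.
\end{myproof}

If $I_\lambda\ne0$, then $\tau$ is not a multiple of $g$. So $(g+\eps\tau,g)$ is a problem in the sense of \eqref{eq:pb}, and the angle between its gradients is acute for small $\eps\neq0$.

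It remains to find a nonzero current. The distribution $\pi$ is not explicit, but for large $\lambda$ it is close to an exponential distribution on the scale $1/\lambda$, and we can compute the leading term of $I_\lambda$. For a real-analytic function $w$, let $\mathrm{ev}(w)$ be the least even $i\ge0$ with $w^{(i)}(0)\ne0$, and let $\mathrm{od}(w)$ be the least odd $i\ge3$ with $w^{(i)}(0)\neq0$. Each is $\infty$ if there is no such $i$.

\begin{lemma}\label{lm:asym}
Let $\Phi$ and $m$ be real-analytic on $\R$, with $\phi>0$, $\E|G|<\infty$ and $\E|m(G)|<\infty$. Put
\[
p=\mathrm{ev}(m),\quad k=\mathrm{od}(m),\quad j=\mathrm{od}(\log\Phi),\quad j'=\mathrm{od}(\log\phi).
\]
If $j'\ge p-1$ and $q=\min(p,\,k+j-1)$ is finite, then $\lambda^qI_\lambda$ has a finite nonzero limit as $\lambda\to\infty$.
\end{lemma}

\begin{myproof}
Since $\E_\pi(\delta_0-\delta_1)=0$, we may assume $m'(0)=0$. We write $\tO(a)$ for a quantity bounded by $Ca(\log\lambda)^C$, uniformly in its variables. We call a quantity \emph{negligible} if it is $O(\lambda^{-r})$ for every $r$. Put
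\[
h=\frac1{(\log\psi)'(0)}\sim\frac{\Phi(0)}{\lambda\phi(0)},\qquad N=\log^2\lambda,\qquad B=[0,N]^2,
\]
and let $J$ be the stationary law of $(\delta_0/h,\delta_1/h)$.

\smallskip\noindent\emph{Step 1: localization.}
Let $y_0=hN/2$, and take $\lambda$ so large that $2y_0\le1$. Since $(\log\Phi)'\ge c$ on $[-1,1]$, for $x\le1$ we have
\[
\E_x(\delta_1-y_0)^+=\int_{y_0}^\infty\Bigl(\frac{\Phi(x-y)}{\Phi(x)}\Bigr)^\lambda dy\le\frac{e^{-c(\lambda-1)y_0}}{\Phi(0)}\int_{-\infty}^1\Phi(u)\,du=:\epsilon_\lambda,
\]
and $\epsilon_\lambda$ is negligible. For $x>1$, comparison with the step from $x=1$ gives $\E_x(\delta_1-y_0)^+\le x-1+\epsilon_\lambda$. Lemma~\ref{lm:cob} with $V(x)=(x-y_0)^+$ now gives $y_0\,\pi([2y_0,\infty))\le\epsilon_\lambda$. So $J(B^c)$ is negligible.

By \eqref{eq:kernel}, the stationary density of $\delta_0-\delta_1$ at $u$ is at most
\[
C\lambda\phi(u)\bigl(\Phi(-1)/\Phi(0)\bigr)^{\lambda-1}\ \text{ for }u<-1,\qquad C\lambda\phi(u)\,\pi([1,\infty))\ \text{ for }u>1 .
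\]
Also $m$ is bounded on $[-1,1]$. Hence, up to a negligible error, $I_\lambda=I^e+I^o$, where $I^e$ and $I^o$ are the integrals over $B$, against $J$, of the even and odd parts of $m$ evaluated at $h(x-y)$.

\smallskip\noindent\emph{Step 2: the stationary law on $B$.}
For $|z|\le N$, write
\[
\log\frac{\psi(hz)}{\psi(0)}=z+\omega(z)+\eta(z),
\]
with $\omega$ even and $\eta$ odd. Then $\omega=\tO(1/\lambda)$ and $\kappa:=\sup_{|z|\le N}|\eta(z)|=\tO(\lambda^{-2})$. Let $Q$ be the standard exponential law conditioned on $[0,N]$. Since $e^{x-y}=e^{2x}e^{-x}e^{-y}$, there is a function $\rho\ge0$ such that, on $B$,
\[
J(dx,dy)=\rho(x)\,e^{\omega(x-y)+\eta(x-y)}\,Q(dx)Q(dy).
\]
Comparing total masses gives $\bar\rho:=\int\rho\,dQ=1+\tO(1/\lambda)$. Put $\zeta=\rho-\bar\rho$, and let $\|\zeta\|$ be its norm in $L^1(Q)$. The two marginals of $J$ are equal, so
\[
\int\Bigl|\int e^{\omega(x-y)}\bigl(\rho(x)e^{\eta(x-y)}-\rho(y)e^{-\eta(x-y)}\bigr)Q(dy)\Bigr|Q(dx)\le2J(B^c).
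\]
Replacing $e^{\pm\eta}$ by $1$ costs $O(\kappa)$. The bracket is then $\zeta(x)-\zeta(y)$, and replacing $e^\omega$ by $1$ costs $\tO(1/\lambda)\|\zeta\|$. The left side has now become $\|\zeta\|$. Therefore
\begin{equation}\label{eq:zeta}
\|\zeta\|=O(\kappa)+\text{negligible}.
\end{equation}
In particular, on $B$ the measure $J$ is within $\tO(1/\lambda)$ of $Q\otimes Q$ in total variation.

Let $Y_1,Y_2,Y_3$ be independent standard exponential variables. If $p=\infty$, then $I^e=0$. Otherwise, as $\E(Y_1-Y_2)^p=p!$,
\begin{equation}\label{eq:even}
I^e\sim m^{(p)}(0)\,h^p .
\end{equation}

\smallskip\noindent\emph{Step 3: the odd part.}
If $k=\infty$, then $I^o=0$. Otherwise write the odd part of $m$ at $hz$ as $ah^k\tilde m(z)$, where $a\ne0$ and $\tilde m(z)=z^k+\tO(\lambda^{-2})$ for $|z|\le N$. Define the cycle average
\[
W(x,y)=\int\bigl(\tilde m(x-y)+\tilde m(y-z)+\tilde m(z-x)\bigr)Q(dz).
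\]
It is antisymmetric, $W=\tO(1)$ on $B$, and $\int W(x,y)\,Q(dy)=0$. Moreover $W(x,y)-\tilde m(x-y)=w(y)-w(x)$ for a function $w=\tO(1)$. Since $J$ has equal marginals, we may replace $\tilde m$ by $W$ in $I^o$ with a negligible error. Next,
\[
\int_BW\,dJ=\iint W\Bigl(\bar\rho\,e^\omega+\zeta(x)e^\omega+\rho(x)e^\omega(e^\eta-1)\Bigr)dQ\,dQ,
\]
where $\omega$ and $\eta$ are evaluated at $x-y$. The first term vanishes by antisymmetry. In the second we may replace $e^\omega$ by $e^\omega-1$, so it is $\tO(1/\lambda)\|\zeta\|$. The third is $\iint W\eta\,dQ\,dQ+\tO(\kappa/\lambda)$. With \eqref{eq:zeta},
\begin{equation}\label{eq:odd}
I^o=ah^k\Bigl(\iint W(x,y)\,\eta(x-y)\,Q(dx)Q(dy)+\tO(\kappa/\lambda)\Bigr)+\text{negligible}.
\end{equation}

\smallskip\noindent\emph{Step 4: the two parts cannot cancel.}
Recall that $\log\psi=\log\lambda+(\lambda-1)\log\Phi+\log\phi$. If $k=\infty$ or $j=j'=\infty$, then $I^o$ is negligible and $q=p$, so \eqref{eq:even} proves the lemma. Assume from now on that neither holds.

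If $j'<j$, then $j\ge j'+2$ and $\kappa=\tO(\lambda^{-j'})$. So $I^o=\tO(\lambda^{-k-j'})$, where $k+j'\ge p+2$. Again $q=p$, and \eqref{eq:even} proves the lemma.

If $j\le j'$, then $\eta(z)=(\lambda-1)h^j\bigl(dz^j+\tO(1/\lambda)\bigr)$ with $d\neq0$. For odd $i\ge3$ put
\[
Z_i=(Y_1-Y_2)^i+(Y_2-Y_3)^i+(Y_3-Y_1)^i .
\]
By cyclic symmetry,
\[
\iint W(x,y)(x-y)^j\,Q(dx)Q(dy)\longrightarrow\E[Z_k(Y_1-Y_2)^j]=\tfrac13\E[Z_kZ_j].
\]
The three differences sum to zero. So, up to a sign that does not depend on $i$, we have $Z_i=(u+u')^i-u^i-(u')^i$ with $u,u'>0$. Hence $Z_kZ_j>0$ almost surely. By \eqref{eq:odd}, $\lambda^{k+j-1}I^o$ has a finite nonzero limit. The exponent $k+j-1$ is odd, whereas the exponent in \eqref{eq:even} is even. The term with the smaller exponent therefore dominates.
\end{myproof}

We apply this lemma under the following condition on $H$ and its characteristic function $\hat H$:
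\begin{equation}\tag{R}\label{R}
\begin{gathered}
\E\|M\|<\infty,\quad H\text{ has a continuous, strictly positive density,}\\
|\hat H(\xi)|+\|\nabla\hat H(\xi)\|\le Ce^{-c\|\xi\|}\quad\text{for all }\xi\in\R^n .
\end{gathered}
\end{equation}
Any distribution with a finite mean satisfies \eqref{R} after convolution with a nondegenerate normal distribution, however small its variance. No symmetry is assumed.

\begin{proposition}\label{pr:nec}
Let $H$ satisfy \eqref{R}. The following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is pseudo-isotropic.
\item[(ii)] $H$ solves every problem for every $\lambda\ge2$.
\item[(iii)] For infinitely many $\lambda$, we have $v(f,g)\ge0$ on every problem whose gradients form an acute angle.
\end{enumerate}
If they fail, there is $g$ such that, for every large $\lambda$, there are objectives $f$ arbitrarily close to $g$ for which $(\delta_t)$ is positive Harris and $f(X_t)/t$ converges almost surely to a negative constant. If $H$ has finite variance, (i)--(iii) hold if and only if $H$ is elliptical.
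\end{proposition}

\begin{myproof}
Proposition~\ref{pr:suff} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. By Lemma~\ref{lm:tilt}, it suffices to find $g$ and $\tau$ satisfying the hypotheses of Lemma~\ref{lm:asym}.

Write $\Phi_g$ and $\phi_g$ to show the dependence on $g\neq0$. Fourier inversion gives
\[
\phi_g(x)=\frac1{2\pi}\int e^{-iyx}\hat H(yg)\,dy,\qquad m(x)\phi_g(x)=\frac1{2\pi i}\int e^{-iyx}\,\tau\cdot\nabla\hat H(yg)\,dy,
\]
\[
\Phi_{g'}(x)-\Phi_g(x)=\frac1{2\pi}\int e^{-iyx}\,\frac{\hat H(yg')-\hat H(yg)}{-iy}\,dy .
\]
By \eqref{R}, $\phi_g$ is positive, and $\Phi_g$ and $m$ are real-analytic. Moreover $\Phi_g(x)$ and all its $x$-derivatives are $C^1$ in $g$. Along a $C^1$ path $g_s$, with $g=g_s$ and $\tau=dg_s/ds$,
\begin{equation}\label{eq:flow}
\partial_s\Phi_{g_s}(x)=-m(x)\phi_g(x),
\end{equation}
and this identity may be differentiated in $x$.

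We fix the scale by working on $\mathcal S=\{g:\phi_g(0)=1\}$. This set is the image of the unit sphere under the odd $C^1$ map $u\mapsto\phi_u(0)u$. As $n\ge2$, any two of its points are joined by a $C^1$ path in $\mathcal S$. Along such a path, \eqref{eq:flow} gives $(m\phi_g)'(0)=0$. Thus
\begin{equation}\label{eq:norm}
m(0)=0\quad\text{implies}\quad m'(0)=0 .
\end{equation}

\smallskip\noindent\emph{Case 1: $H$ is not symmetric.}
The function $\Delta_g(x)=\Phi_g(x)+\Phi_g(-x)-1$ is even and analytic, and $\Delta_{-g}=-\Delta_g$. By the Cram\'er--Wold theorem it is nonzero for some $g$. So $p_0=\min_{g\in\mathcal S}\mathrm{ev}(\Delta_g)$ is finite. Join a minimizer to its opposite by a path in $\mathcal S$. The coefficient of $x^{p_0}$ in $\Delta_{g_s}$ changes sign, while the lower coefficients vanish identically. Hence, for some $s$, the function $\partial_s\Delta_{g_s}$ vanishes at $0$ to order exactly $p_0$. At this $s$, by \eqref{eq:flow},
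\[
-\partial_s\Delta_{g_s}(x)=\bigl(m(x)+m(-x)\bigr)\phi_g(x)-m(-x)\Delta_g'(x).
\]
If $p_0=0$, this gives $m(0)\ne0$, so $p=0$. If $p_0\ge2$, it gives $m(0)=0$. The last term is then $O(x^{p_0+1})$ by \eqref{eq:norm}, so $p=p_0$. In addition $\phi_g(x)-\phi_g(-x)=\Delta_g'(x)=O(x^{p_0-1})$, so $j'\ge p-1$. In both situations Lemma~\ref{lm:asym} applies.

\smallskip\noindent\emph{Case 2: $H$ is symmetric.}
Now $m$ is odd and $\phi_g$ is even, so $p=j'=\infty$. We need $j$ and $k$ to be finite. By analyticity, $j=\infty$ means that $\log(\Phi_g(x)/\Phi_g(-x))$ is linear. For $g\in\mathcal S$, this means that $\Phi_g(x)=(1+e^{-4x})^{-1}$ for all $x$.

Since (i) fails, $\Phi_g$ is not the same for all $g\in\mathcal S$. So there are a point $x_0$ and a path in $\mathcal S$ such that $\partial_s\Phi_{g_s}(x_0)\ne0$ on some interval of values of $s$. In this interval, choose $s$ with $\Phi_{g_s}(x_0)\ne(1+e^{-4x_0})^{-1}$. Then $j<\infty$. By \eqref{eq:flow} the odd analytic function $m$ is nonzero, and by \eqref{eq:norm} it has no linear term. So $k<\infty$, and Lemma~\ref{lm:asym} applies.
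\end{myproof}

\section{Application to steps with independent coordinates}\label{sec:appl}

Independent coordinates are the usual way to exploit separability. They correspond to the simplest Archimedean copula.

\begin{proposition}\label{pr:indep}
Let the coordinates of $M$ be i.i.d.\ with distribution $\nu$.
\begin{enumerate}
\item[(a)] If $\nu$ is symmetric $\alpha$-stable and $\alpha\lambda>1$, then $H$ solves every problem. In particular, Cauchy coordinates do so for every $\lambda\ge2$.
\item[(b)] If $\nu$ satisfies \eqref{R} in dimension one and is not symmetric stable, then for every large $\lambda$ there is a problem with $v(f,g)<0$.
\end{enumerate}
\end{proposition}

\begin{myproof}
In (a), $u(M)\eqd(\sum_i|[u]_i|^\alpha)^{1/\alpha}[M]_1$ and $\Pr(F<-y)=O(y^{-\alpha})$. So $H$ is pseudo-isotropic, \eqref{I} holds, and Proposition~\ref{pr:suff} applies. In (b), $H$ satisfies \eqref{R}. If it were pseudo-isotropic, then $\nu$ would be symmetric and every $a[M]_1+b[M]_2$ with $a,b>0$ would be distributed as a multiple of $[M]_1$. This is the definition of a symmetric stable law. So Proposition~\ref{pr:nec} applies.
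\end{myproof}

Item (b) covers logistic coordinates, Student coordinates with more than one degree of freedom, and all finite mixtures of normal distributions that are not normal. Among i.i.d.\ coordinates with finite variance satisfying \eqref{R}, only centred normal ones solve every problem for every $\lambda$.

For logistic coordinates we can also treat small populations. The idea is to compare the current with the entropy production of the chain, the classical measure of its irreversibility \cite{schnakenberg}, which we bound from below on cycles of length three.

\begin{proposition}\label{pr:logistic}
Let the coordinates of $M$ be i.i.d.\ with distribution function $\Lambda(x)=(1+e^{-x})^{-1}$, and fix any $\lambda\ge2$. For all small $s>0$ and then all small $\eps>0$, consider the problem
\[
\text{maximize }[x]_1+(s+\eps)[x]_2\quad\text{subject to }[x]_1+s[x]_2\le0 .
\]
The chain $(\delta_t)$ is geometrically ergodic, and $f(X_t)/t$ converges almost surely to a negative constant.
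\end{proposition}

\begin{myproof}
Take $g(x)=[x]_1+s[x]_2$ and $\tau(x)=[x]_2$. As $G$ is centred, $\E\max_ig(M^i)>0$. By Lemma~\ref{lm:tilt} and Proposition~\ref{pr:erg}, it suffices to show that $I_\lambda<0$ for small $s>0$. Constants below do not depend on $s$.

The distribution function of $G$ is $\Phi_s(x)=\E\Lambda(x-s[M]_2)\ge\Lambda(x)/2$, and $|\Lambda^{(i)}(x+y)|\le C_ie^{|y|}\Lambda(x)$. So every partial derivative of positive order of $\log\Phi_s(x)$ is bounded for $|s|\le1/2$ and $x\in\R$. The function $\ell_s(x)=\log(\Phi_s(x)/\Phi_s(-x))$ is odd in $x$ and even in $s$. Using $\Lambda''/\Lambda=(1-\Lambda)(1-2\Lambda)$, Taylor's formula gives, uniformly in $x$,
\[
\ell_s(x)=x-s^2r(x)+O(s^4),\qquad r(x)=\tfrac12\mathrm{Var}([M]_2)\tanh(x/2),
\]
together with $\partial_s\ell_s=-2sr+O(s^3)$ and $\partial_x\ell_s=1+O(s^2)$. Since $\ell_s=\log(\Phi_s/(1-\Phi_s))$, Eq.~\eqref{eq:flow} gives $m=-\partial_s\ell_s/\partial_x\ell_s=2sr+O(s^3)$. Hence
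\begin{equation}\label{eq:mlog}
\tfrac s2\,m(x)=x-\ell_s(x)+e_s(x),\qquad e_s\text{ odd},\quad\|e_s\|_\infty=O(s^4).
\end{equation}

Let $J(x,y)=\mu(x)\psi(x-y)$ be the stationary density of $(\delta_0,\delta_1)$ for the chain \eqref{eq:kernel}, where $\mu$ is positive and finite. Put $\check J(x,y)=J(y,x)$. As $\phi$ is even,
\[
R(x,y):=\log\frac{J(x,y)}{\check J(x,y)}=\log\mu(x)-\log\mu(y)+(\lambda-1)\ell_s(x-y).
\]
We have $\int R^-J\le\int(\check J-J)^+=\frac12\|J-\check J\|_1$, and $\ell_s(\delta_0-\delta_1)$ is integrable. So Lemma~\ref{lm:cob} applies to $V=\log\mu$. It shows that the relative entropy $D=\int RJ$ is finite and equals $(\lambda-1)\E_\pi\ell_s(\delta_0-\delta_1)$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\|J-\check J\|_1\le\sqrt{2D},\qquad\int|R|J\le D+\sqrt{2D}.
\end{equation}
Since $e_s$ is odd, its integral against $J$ is half its integral against $J-\check J$. So \eqref{eq:mlog} yields
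\begin{equation}\label{eq:Ilog}
\frac s2\,I_\lambda=-\frac{D}{\lambda-1}+O(s^4\sqrt D).
\end{equation}

It remains to bound $D$ from below. For a large fixed $K$ and all small $s$, the mean step satisfies $|\gamma(\delta)|\le C$ on $\R_+$ and $\gamma(\delta)\ge\gamma(K)\ge c$ on $[K,\infty)$. Its stationary mean is zero, so $\pi([0,K])\ge c$. By invariance and \eqref{eq:kernel}, the density of $\pi$ is at least $c$ on $[0,1]$. Hence $J\ge c$ on $[0,1]^2$. On the other hand,
\begin{multline*}
R(x,y)+R(y,z)+R(z,x)\\
=-(\lambda-1)s^2\bigl(r(x-y)+r(y-z)+r(z-x)\bigr)+O(s^4).
\end{multline*}
The bracket is not identically zero on $[0,1]^3$, because $r$ is odd and strictly concave on $\R_+$. Integrating absolute values over $[0,1]^3$ and using \eqref{eq:pinsker}, we get $cs^2\le D+\sqrt{2D}$. Thus $\sqrt D\ge cs^2$, and the right side of \eqref{eq:Ilog} is negative for small $s$.
\end{myproof}

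This distribution has a smooth, positive, log-concave density with exponential tails. It is invariant under permutations and sign changes of the coordinates, and its covariance is a multiple of the identity. These properties together, and in particular the permutation invariance considered in \cite{ch}, are therefore not enough for success. Any problem can be mapped to any other by a linear change of variables. So for every problem and every $\lambda\ge2$, some symmetric log-concave step distribution diverges in the wrong direction.

\section{Discussion}

The results separate two questions that \cite{ch} treated under the same hypotheses. The existence of a divergence rate needs very little, and for integrable steps the ergodic behaviour is decided by the sign of one expectation and by one tail. A positive rate on all problems is much more restrictive. Within the class \eqref{R} it is equivalent to pseudo-isotropy, so with finite variance the isotropy assumption of \cite{ch} cannot be weakened. Infinite variance leaves room for other distributions, such as independent symmetric stable coordinates.

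The necessity statement has limits. It uses analyticity, so it covers uniform or Laplace coordinates only after a small normal perturbation, and we do not know whether \eqref{R} can be reduced to integrability. It concerns all large $\lambda$, and does not describe the distributions that succeed for one fixed $\lambda$. The failures we construct occur at small angles and have small rates, so they do not conflict with the benchmarks of \cite{denobel}.

Finally, the step-size is constant throughout. Step-size adaptation has been analysed on this problem for normal steps \cite{cah15}. Whether it weakens or amplifies the current along the constraint for other distributions remains to be studied.

\end{document}
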